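\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\def\T{{ \mathrm{\scriptscriptstyle T} }}
\def\PIC{\textsc{pic}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\pr}{{\rm pr}}
\newcommand{\pen}{{\rm pen}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{One event at a time: An elementary proof of pivotality for the square-root Cox criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of van Cutsem and Sardy that the zero-thresholding statistic of the square-root Cox criterion is asymptotically pivotal. Once the ranks of the events are fixed, each event selects a uniformly distributed member of its risk set, and its contribution to the score can be exchanged directly for a Gaussian vector. No counting process, empirical process or central limit theorem is invoked; the deepest result quoted is Hoeffding's inequality. The argument also needs fewer assumptions and halves the constant in the error bound.
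\end{abstract}

\section{Introduction}
\subsection{Setting}
A survival study follows $n$ individuals, and one of its aims is to decide which of $p$ recorded covariates affect the time to an event. Individual $i$ has an event time $T_i$ and a censoring time $C_i$, of which one sees only $Y_i=\min(T_i,C_i)$ and $\Delta_i=\mathbf 1\{T_i\le C_i\}$. If the study stops at a time $\tau$, we include this in the censoring time, replacing $C_i$ by $\min(C_i,\tau)$. The covariate vectors $\bx_i\in\mathbb R^p$ are deterministic and form the rows of a matrix $X$.

In the model of \citet{Cox1972}, individual $i$ has hazard $h_0(t)\exp(\bx_i^\T\bbeta)$. Inference on $\bbeta$ rests on the normalized negative log-partial likelihood
\begin{equation}\label{eq:loss}
    l_n(\bbeta)=\frac1n\sum_{i=1}^n\Delta_i\Bigl[\log\Bigl\{\sum_{j:Y_j\ge Y_i}\exp(\bx_j^\T\bbeta)\Bigr\}-\bx_i^\T\bbeta\Bigr].
\end{equation}

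\subsection{Approaches to pivotality}
The Pivotal Information Criterion (\PIC) of \citet{SCG2026}, which generalizes the square-root lasso \citep{BCW2011}, transforms the loss so that the penalty needed to discard pure noise has a law free of nuisance parameters. For the loss~\eqref{eq:loss}, \citet[Theorem~1]{CS2025} proved that the square root achieves this asymptotically. The main task is to approximate the sup-norm of the null score by that of a Gaussian vector, although the terms of the score are dependent and $p$ may exceed $n$. Two approaches are available.

The first, followed in the original proof and the only one we know to have been carried out, restores independence. The score is written as a counting-process martingale \citep{AG1982} and split into a sum of independent vectors and a remainder. The sum is treated by the high-dimensional central limit theorem of \citet{CCK2013}. The remainder requires a bound on the risk-set averages that is uniform in time, followed by a Bernstein inequality for continuous-time martingales \citep{vdG1995}. The anti-concentration inequality of \citet{CCK2015} joins the two parts, and is used again, with Gaussian concentration, to account for the normalization by the loss.

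The second would be to appeal to a high-dimensional central limit theorem for martingales. That of \citet[Theorem~3.1]{BO2018} involves third moments of the sup-norms of the increments, which can be too large for the designs allowed here (Remark~\ref{rem:four}). \citet{SS2026} obtain sharp rates for general martingales, at the price of a much longer argument than the problem at hand calls for.

We show that neither the decomposition nor a general limit theorem is needed. First, we condition on the ranks of the events, which removes time, hazard and censoring from the score and leaves only sampling without replacement from the rows of $X$. Second, we replace the terms of the score by Gaussian vectors one after the other, using a single Taylor expansion. Finally, one bound on the density of a Gaussian maximum handles both the smoothing error and the normalization.

The individual devices are known. Viewing an event as a draw from its risk set goes back to \citet{Cox1972}, and conditioning on the ordered censoring indicators underlies the conditional rank tests of \citet{Janssen1991} and \citet{Neuhaus1993}. The replacement method is that of \citet{Lindeberg1922}. It was combined with a smooth maximum by \citet{Chatterjee2005}, applied to maxima of martingales by \citet{BO2018}, whose argument is the closest to ours, and used with higher-order expansions by \citet{DZ2020}. Our test function is that of \citet{CCK2013}, and the factorization of the density in Lemma~\ref{lem:gauss} is due to \citet{CCK2015}. What we add is the observation that the null Cox score is simple enough for these devices to apply in their plainest form, so that each can be proved on the spot.

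\subsection{Notation}
Let $p_0=\pr(\Delta=1)$, let $F_Y$ be the distribution function of $Y$, and let $\vartheta$ stand for the null law of $(T,C)$. As in \citet{CS2025}, the timing of the censoring is measured by
\begin{equation*}
    \kappa_\vartheta=1+E\bigl[\log\{1-F_Y(Y)\}\mid\Delta=1\bigr].
\end{equation*}
Throughout,
\begin{equation*}
    L=\log(2p),\qquad \Sigma_X=X^\T X/n,\qquad Z\sim\mathcal N(\mathbf 0,\Sigma_X),\qquad \Gamma(t)=\pr(\|Z\|_\infty\le t).
\end{equation*}
For a vector, matrix or higher-order array, $\|\cdot\|_1$ is the sum and $\|\cdot\|_\infty$ the maximum of the absolute values of the entries. The array of $m$th partial derivatives of $f$ is $\nabla^mf$, and $a\lesssim b$ means that $a\le Kb$ for a universal constant $K$.

\section{PIC for Cox's model}
The criterion under study is
\begin{equation}\label{eq:PIC}
    {\rm PIC}(\bbeta)=\{l_n(\bbeta)\}^{1/2}+\lambda\,\pen(\bbeta),
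\end{equation}
with a penalty in the class $\mathcal C_{\ell_1}$ of \citet[Definition~2]{SCG2026}. All we use about this class is that $\pen(\bbeta)=\sum_j\rho(|\beta_j|)$, with $\rho(0)=0$ and $\rho(u)/u\to1$ as $u\downarrow0$.

\subsection{Zero-thresholding function and pivotality}
We work under three conditions.

\begin{assumption}\label{as1}
Under $H_0:\bbeta=\mathbf 0$, the pairs $(T_i,C_i)$ are independent draws from a fixed law $\vartheta$ that does not involve $X$, for which $T$ has a continuous distribution and $p_0>0$.
\end{assumption}

\begin{assumption}\label{as2}
Every column $j$ of $X$ satisfies $\sum_ix_{ij}=0$, $\sum_ix_{ij}^2=n$ and $\max_i|x_{ij}|\le B_n$.
\end{assumption}

\begin{assumption}\label{as3}
There is $\nu>0$ such that $B_n^4\{\log(pn)\}^7=O(n^{1-\nu})$, where $p$ may depend on $n$.
\end{assumption}

Assumptions~\ref{as2} and~\ref{as3} are those of \citet{CS2025}. Assumption~\ref{as1} is weaker than theirs, which also asks for a continuous censoring law, a bounded baseline hazard and a positive probability of being at risk at $\tau$; the condition $p_0>0$ is implicit in the definition of $\kappa_\vartheta$. A statistic is called asymptotically pivotal if, for each fixed $\vartheta$, its Kolmogorov distance to a sequence of laws determined by $X$ alone tends to zero.

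\begin{theorem}\label{thm:PIC}
The criterion~\eqref{eq:PIC} has the following properties.
\begin{enumerate}
\item[\rm(i)] For data such that $l_n(\mathbf 0)>0$, put
\begin{equation*}
    \lambda_0=\frac{\|\nabla l_n(\mathbf 0)\|_\infty}{2\{l_n(\mathbf 0)\}^{1/2}}.
\end{equation*}
The origin is a local minimizer for every $\lambda>\lambda_0$, and for no $\lambda<\lambda_0$.
\item[\rm(ii)] Let $\Lambda$ be the value of $\lambda_0$ on data generated under $H_0$. Under assumptions~{\rm\ref{as1}--\ref{as3}},
\begin{equation}\label{eq:pivotal}
    \sup_{t\in\mathbb R}\Bigl|\pr_\vartheta\bigl[2\{n(\log n-1)\}^{1/2}\Lambda\le t\bigr]-\Gamma(t)\Bigr|
    \le\{2|\kappa_\vartheta|+o(1)\}\frac{\log(2p)}{\log n}+o(1).
\end{equation}
Hence $\log p=o(\log n)$ suffices for the asymptotic pivotality of $\Lambda$.
\end{enumerate}
\end{theorem}

This contains Theorem~1 of \citet{CS2025}, which has $4|\kappa_\vartheta|$ in place of $2|\kappa_\vartheta|$. The value given to $\Lambda$ when $l_n(\mathbf 0)=0$ is immaterial, since this can happen only with fewer than two events.

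The proof is in Appendix~\ref{app:proof}. It starts from the identity $2n^{1/2}\Lambda=\|S\|_\infty/D^{1/2}$, where $S$ is the score divided by the square root of the number $d$ of events and $D$ is the average logarithm of the sizes of the $d$ risk sets. The censoring rate has thus already cancelled. Whatever the ranks of the events, the law of $\|S\|_\infty$ is within a constant times $(B_n^4L^7/d)^{1/8}$ of $\Gamma$ in Kolmogorov distance. The term in $\kappa_\vartheta$ comes entirely from $D$, which is close to $\log n-1+\kappa_\vartheta$.

\begin{remark}\label{rem:four}
The usual replacement argument stops at a third-order remainder. This would cost $B_n^3/n^{1/2}$, which may diverge under assumption~\ref{as3}. We expand one order further. The cubic term can then be averaged before taking absolute values, and costs only $B_n/n^{1/2}$ because the columns of $X$ have unit variance, while the remainder costs $B_n^4/n$, both up to powers of $L$. No truncation is needed.
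\end{remark}

\subsection{Monte Carlo calibration}
\citet{CS2025} compute the quantiles of $\Lambda$ by simulating independent and identically distributed times $T$ and $C$. Their assumptions exclude this reference law, which has no end-of-study censoring, and their Appendix~B therefore censors it at a late time and incurs an extra error term. The reference law does satisfy assumption~\ref{as1}, with $p_0=1/2$, and $\kappa_\vartheta=0$ because $\Delta$ is independent of the uniform variable $F_Y(Y)$. Theorem~\ref{thm:PIC} thus applies to it as it stands.

\section{Conclusions}
The pivotality of the square-root Cox criterion is a property of random permutations. Under the null, each risk set is a random sample of the rows of $X$, so a typical event contributes to the score a centred vector with covariance close to $\Sigma_X$, and to the loss a term close to $\log n$. Following these contributions one event at a time proves the theorem with elementary tools, and gives along the way a finite-sample Gaussian approximation of the score that holds for every arrangement of the events.

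\appendix

\section{Proof of Theorem~\ref{thm:PIC}}\label{app:proof}

\textit{Part (i).} The gradient of $l_n^{1/2}$ at the origin is a vector $\mathbf v$ with $\|\mathbf v\|_\infty=\lambda_0$. As $\bbeta\to\mathbf 0$,
\begin{equation*}
    {\rm PIC}(\bbeta)-{\rm PIC}(\mathbf 0)=\mathbf v^\T\bbeta+\lambda\|\bbeta\|_1+o(\|\bbeta\|_1).
\end{equation*}
Now $\mathbf v^\T\bbeta\ge-\lambda_0\|\bbeta\|_1$, with equality along a coordinate half-axis. Both claims follow.

\medskip
\noindent\textit{Part (ii).} Sort the individuals by increasing observed time, breaking ties uniformly at random, and let $\omega(i)$ be the individual of rank $i$. Let $\mathcal E=\{i_1<\cdots<i_d\}$ be the set of ranks $i$ with $\Delta_{\omega(i)}=1$. Relabelling the individuals changes neither $\mathcal E$ nor the law of the data, so $\omega$ is a uniform permutation given $\mathcal E$.

As $T$ has a continuous law, almost surely no event time is tied with another observed time. The risk set of the $k$th event is therefore $R_k=\{\omega(i):i\ge i_k\}$, of size $r_k=n-i_k+1$. Write $\bar\bx_k$ for the mean of the $\bx_i$ over $R_k$, and set
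\begin{equation*}
    \bxi_k=\bx_{\omega(i_k)}-\bar\bx_k,\qquad S=d^{-1/2}\sum_{k=1}^d\bxi_k,\qquad D=\frac1d\sum_{k=1}^d\log r_k.
\end{equation*}
By~\eqref{eq:loss}, $n\nabla l_n(\mathbf 0)=-d^{1/2}S$ and $nl_n(\mathbf 0)=dD$, so that, for $d\ge2$,
\begin{equation}\label{eq:ratio}
    2n^{1/2}\Lambda=\|S\|_\infty/D^{1/2}.
\end{equation}
We study in turn the limit law $\Gamma$, the numerator and the denominator.

\begin{lemma}\label{lem:gauss}
Under assumption~\ref{as2}, for all $s,t\in\mathbb R$ and $c>0$,
\begin{equation*}
    |\Gamma(t+s)-\Gamma(t)|\le3L^{1/2}|s|,\qquad|\Gamma(ct)-\Gamma(t)|\le4L|\log c|.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\zeta_1,\zeta_2,\ldots$ be the standard normal variables $\pm Z_1,\ldots,\pm Z_p$ with repetitions removed, so that their correlations satisfy $\sigma_{jk}<1$ for $j\ne k$ and ties have probability zero. Then $\zeta_j$ is the largest exactly when it exceeds $A_j=\max_{k\ne j}(\zeta_k-\sigma_{jk}\zeta_j)/(1-\sigma_{jk})$, which is independent of $\zeta_j$. Hence $\|Z\|_\infty$ has density $h=q\varphi$, where $\varphi$ is the standard normal density and $q(t)=\sum_j\pr(A_j<t)$ is nondecreasing and at most $2p$. For $t\ge0$, the usual bound on Mills' ratio gives $1\ge q(t)\int_t^\infty\varphi\ge h(t)/(1+t)$, so
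\begin{equation*}
    h(t)\le\min\{1+t,\;2p\,\varphi(t)\}.
\end{equation*}
Let $a=(2L)^{1/2}>1$. For $t\le a$ we get $h(t)\le2a$, and for $t>a$ we get $h(t)\le th(t)\le2p\,a\varphi(a)\le a$. Thus $h(t)\le3L^{1/2}$ and $th(t)\le4L$ everywhere, and integration gives the two inequalities.
\end{proof}

The next lemma uses two standard bounds. The mean of $r$ draws without replacement from a list of numbers in $[-c,c]$ deviates from its expectation by more than $s$ with probability at most $2\exp\{-s^2/(2\sigma^2)\}$, where $\sigma=c/r^{1/2}$ \citep[Theorem~2 and Section~6]{Hoeffding1963}. If $|U_1|,\ldots,|U_N|$ all obey a tail bound of this form, integrating the union bound gives
\begin{equation}\label{eq:max}
    \bigl(E\max_jU_j^4\bigr)^{1/4}\lesssim\sigma\{\log(2N)\}^{1/2}.
\end{equation}

\begin{lemma}\label{lem:score}
Under assumption~\ref{as2}, for every nonempty $\mathcal E$,
\begin{equation*}
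    \sup_{t\in\mathbb R}\bigl|\pr(\|S\|_\infty\le t\mid\mathcal E)-\Gamma(t)\bigr|\lesssim\gamma:=(B_n^4L^7/d)^{1/8}.
\end{equation*}
\end{lemma}

\begin{proof}
We condition on $\mathcal E$ throughout and may assume $\gamma\le1$. Note that $B_n\ge1$ and $L\ge\log2$.

\textit{Moments.} The $\sigma$-field $\mathcal F_k$ generated by $\omega(i)$, $i<i_k$, determines $\bxi_1,\ldots,\bxi_{k-1}$ and $R_k$. Given $\mathcal F_k$, the individual $\omega(i_k)$ is uniform on $R_k$, so $\bxi_k$ has mean zero and covariance
\begin{equation*}
    V_k=\frac1{r_k}\sum_{i\in R_k}\bx_i\bx_i^\T-\bar\bx_k\bar\bx_k^\T.
\end{equation*}
Since $\|\bxi_k\|_\infty\le2B_n$, the Cauchy--Schwarz inequality bounds all its conditional third moments in absolute value by $2B_n\|V_k\|_\infty\le2B_n(1+\|V_k-\Sigma_X\|_\infty)$. The set $R_k$ is a sample of size $r_k$ without replacement. Applying~\eqref{eq:max} to the centred sample means of $x_{ij}x_{ij'}$ and of $x_{ij}$, and using $\|\bar\bx_k\bar\bx_k^\T\|_\infty\le B_n\|\bar\bx_k\|_\infty$, we get $E\|V_k-\Sigma_X\|_\infty\lesssim B_n^2(L/r_k)^{1/2}$. The $r_k$ are distinct positive integers, so $\sum_kr_k^{-1/2}\le2d^{1/2}$ and
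\begin{equation}\label{eq:cov}
    \varepsilon:=\frac1d\sum_{k=1}^dE\|V_k-\Sigma_X\|_\infty\lesssim B_n^2(L/d)^{1/2}=\gamma^4/L^3.
\end{equation}

\textit{Smoothing.} Fix a smooth function $g:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. For $t\in\mathbb R$ and $b=L^{3/2}/\gamma$, let $f=\psi\circ Q$, where
\begin{equation*}
    Q(\bw)=\sum_{j=1}^p(e^{bw_j}+e^{-bw_j}),\qquad\psi(u)=g\{(\log u-bt)/L\}.
\end{equation*}
From $b\|\bw\|_\infty\le\log Q(\bw)\le b\|\bw\|_\infty+L$ we obtain
\begin{equation}\label{eq:sandwich}
    \mathbf 1\{\|\bw\|_\infty\le t\}\le f(\bw)\le\mathbf 1\{\|\bw\|_\infty\le t+2L/b\}.
\end{equation}
For $1\le m\le4$ we have $|\psi^{(m)}(u)|\lesssim u^{-m}/L$ and $\|\nabla^mQ\|_1\le b^mQ$. Up to the order of the indices, each term of the chain rule for $\nabla^mf$ is $\psi^{(l)}(Q)\,\nabla^{m_1}Q\otimes\cdots\otimes\nabla^{m_l}Q$ with $m_1+\cdots+m_l=m$. The powers of $Q$ cancel, leaving $\|\nabla^mf\|_1\lesssim b^m/L$.

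\textit{Replacement.} Let $Z^{(1)},\ldots,Z^{(d)}$ be copies of $Z$, independent of each other and of $\omega$, and put $W_k=d^{-1/2}\{\sum_{l<k}\bxi_l+\sum_{l>k}Z^{(l)}\}$. By telescoping,
\begin{equation*}
    Ef(S)-Ef(Z)=\sum_{k=1}^dE\bigl\{f(W_k+d^{-1/2}\bxi_k)-f(W_k+d^{-1/2}Z^{(k)})\bigr\}.
\end{equation*}
Expand both values of $f$ about $W_k$ with a fourth-order remainder, and condition on $\mathcal F_k$ and on $Z^{(l)}$, $l>k$. This fixes $W_k$ and leaves $\bxi_k$ with the moments found above. The linear terms and the Gaussian cubic term vanish, and the quadratic terms differ only through $V_k-\Sigma_X$. For the remainders, $\|\bxi_k\|_\infty^4\le16B_n^4$, and $E\|Z\|_\infty^4\lesssim L^2$ by~\eqref{eq:max}. Summing the terms of orders two, three and four over $k$, and using~\eqref{eq:cov},
\begin{equation*}
    |Ef(S)-Ef(Z)|\lesssim\frac{b^2\varepsilon}{L}+\frac{b^3B_n(1+\varepsilon)}{Ld^{1/2}}+\frac{b^4(B_n^4+L^2)}{Ld}\lesssim\gamma^2+\gamma+\gamma^4\lesssim\gamma.
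\end{equation*}
With~\eqref{eq:sandwich}, this gives, for all $t$ and a universal $K$,
\begin{equation*}
    \Gamma(t-2L/b)-K\gamma\le\pr(\|S\|_\infty\le t)\le\Gamma(t+2L/b)+K\gamma.
\end{equation*}
By Lemma~\ref{lem:gauss}, a shift of $2L/b=2\gamma/L^{1/2}$ changes $\Gamma$ by at most $6\gamma$.
\end{proof}

\begin{lemma}\label{lem:D}
Under assumption~\ref{as1}, $D=\log n-1+\kappa_\vartheta+o_\pr(1)$.
\end{lemma}

\begin{proof}
Let $\pi(y)=\pr(Y\ge y)$ and $\hat\pi(y)=n^{-1}\#\{j:Y_j\ge y\}$. The law of large numbers, applied given $Y_1$, shows that $\hat\pi(Y_1)\to\pi(Y_1)$ almost surely. At most $nu$ indices $i$ have $\hat\pi(Y_i)\le u$, so by symmetry $\pr\{\hat\pi(Y_1)\le u\}\le u$, and $E\log^2\hat\pi(Y_1)\le\int_0^1\log^2u\,\mathrm du=2$. Thus $\log\hat\pi(Y_1)$ is uniformly integrable and converges in mean to $\log\pi(Y_1)$. By symmetry again and the law of large numbers,
\begin{equation*}
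    \frac dn(D-\log n)=\frac1n\sum_{i=1}^n\Delta_i\log\hat\pi(Y_i)=\frac1n\sum_{i=1}^n\Delta_i\log\pi(Y_i)+o_\pr(1)
\end{equation*}
tends to $E\{\Delta\log\pi(Y)\}$ in probability. When $\Delta=1$, the time $Y=T$ almost surely avoids the atoms of $F_Y$, so this limit is $p_0(\kappa_\vartheta-1)$. Divide by $d/n$, which tends to $p_0$.
\end{proof}

To conclude, put $c_n=\{D/(\log n-1)\}^{1/2}$, a function of $\mathcal E$. By~\eqref{eq:ratio}, the statistic in~\eqref{eq:pivotal} is $\|S\|_\infty/c_n$, and Lemmas~\ref{lem:gauss} and~\ref{lem:score} give, for $d\ge2$, every $t$ and a universal $K$,
\begin{equation}\label{eq:cond}
    \bigl|\pr(\|S\|_\infty\le c_nt\mid\mathcal E)-\Gamma(t)\bigr|\le K\gamma+4L|\log c_n|.
\end{equation}
By Lemma~\ref{lem:D}, there is a sequence $\eta_n\to0$, depending only on $\vartheta$, such that with probability tending to one $\mathcal E$ satisfies $d\ge np_0/2$ and $|D-\log n+1-\kappa_\vartheta|\le\eta_n$. Uniformly over such $\mathcal E$, we have $\gamma=O(n^{-\nu/8})$ by assumption~\ref{as3}, and $|\log c_n|\le\{|\kappa_\vartheta|+o(1)\}/(2\log n)$. The other values of $\mathcal E$ contribute $o(1)$, so averaging~\eqref{eq:cond} over $\mathcal E$ yields~\eqref{eq:pivotal}. Since $\Gamma$ is determined by $X$, the last assertion of the theorem follows.\qed

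\end{document}
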